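# Dual Coordinate Descent for ReLU-ReHU Loss Minimization with a Linear Rate Independent of the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual coordinate descent is a standard method for regularized empirical risk minimization with nonsmooth losses. Dai and Qiu extended it, under the name ReHLine, to all convex piecewise linear-quadratic losses with linear constraints. They proved linear convergence after an unspecified number of passes and with an unspecified factor. The explicit factors available in the literature deteriorate with the sample size $n$. We prove that when the knots of the losses have bounded densities, every pass of the unmodified algorithm contracts the dual gap by a factor independent of $n$, with high probability. No rank, eigenvalue or separation condition is placed on the design. For unconstrained piecewise linear losses in dimension $d$, a screening rule then reduces the total cost from $\mathcal O(dn\log\varepsilon^{-1})$ to $\mathcal O(d(n+\log\varepsilon^{-1}))$. We also show that the dependence on the failure probability is optimal up to logarithms, and that no per-pass bound invariant under reordering the data can give such a rate.

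## 1 Introduction

Support vector machines (SVMs), quantile regression and support vector regression all minimize a sum of many nonsmooth losses plus a ridge penalty. Coordinate descent (CD) on the dual is a common way to fit them, because a full pass costs only $\mathcal O(nd)$ operations [9]. Whether the whole computation is linear in $n$ depends on how the number of passes grows with $n$.

We study this question for the problem of Dai and Qiu [6], written as

$$\min_{\boldsymbol\beta\in\mathbb R^d}P(\boldsymbol\beta)=\sum_{i=1}^n\sum_{l=1}^L\mathrm{ReLU}(u_{li}\mathbf x_i^\top\boldsymbol\beta+v_{li})+\sum_{i=1}^n\sum_{h=1}^H\mathrm{ReHU}_{\tau_{hi}}(s_{hi}\mathbf x_i^\top\boldsymbol\beta+t_{hi})+\Omega(\boldsymbol\beta)+\frac12\|\boldsymbol\beta\|^2.\tag{1}$$

Here $\mathrm{ReLU}(z)=z_+$ and $\mathrm{ReHU}_\tau(z)=\max_{0\le\gamma\le\tau}(\gamma z-\gamma^2/2)$. The function $\Omega$ is a sum of $K$ *fixed terms*, each of which is the indicator of a halfspace or the ReLU of an affine function. It carries the linear constraints and any lasso penalty. We assume that (1) is feasible and that terms not depending on $\boldsymbol\beta$ have been removed.

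Let $\Delta_q$ be the dual suboptimality of ReHLine after $q$ passes. Theorem 3 of [6] states that $\Delta_{q+1}\le\eta\Delta_q$ for all $q\ge q_0$, for some $\eta<1$ and some $q_0$. Both constants depend on the instance, so the theorem does not yield a total cost linear in $n$. Wang and Lin [18] obtain $q_0=0$ with an explicit $\eta$, and Gladin and Ibodova [7] recently sharpened their factor. However, both factors are $1-\mathcal O(\log n/n)$ already for a one-dimensional problem with uniformly distributed responses (Section 5).

**Outline.** Our analysis has three ingredients. First, changing a dual variable lowers the objective substantially unless the current iterate lies close to the knot of that loss. Second, a volume estimate shows that no short path passes close to many random knots in a prescribed order. Third, an error bound in the $\ell_1$ norm, with a constant free of $n$, shows that a pass with a large gap must make progress or travel far. Table 1 compares the outcome with earlier guarantees.

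Table 1: Guarantees for averaged piecewise linear losses with bounded features, a fixed ridge parameter and $K=0$. The last two rows assume Definition 1 with fixed $\kappa$, $L$ and failure probability. The other rows need no randomness in the data.

| METHOD AND ANALYSIS | #PASSES | COMPLEXITY (TOTAL) |
|---|---|---|
| Cyclic CD [6, 11] | $q_0+(1-\eta)^{-1}\log\varepsilon^{-1}$ | $q_0$ and $\eta$ unspecified |
| Cyclic CD [7, 18] | $T'\log\varepsilon^{-1}$, where $T'\gtrsim n/\log n$ in Section 5 | $\mathcal O(dnT'\log\varepsilon^{-1})$ |
| SDCA [15] | – | $\mathcal O(d(n\log n+\varepsilon^{-1}))$ |
| Interior point [10] | – | $\widetilde{\mathcal O}(dn+d^6\sqrt n)$ |
| Cyclic CD (Theorem 1) | $\mathcal O(\log\varepsilon^{-1})$ | $\mathcal O(dn\log\varepsilon^{-1})$ |
| With screening (Theorem 2) | $\mathcal O(\log\varepsilon^{-1})$ | $\mathcal O(d(n+\log\varepsilon^{-1}))$ |

**Contribution.** The results strengthen Theorem 3 of [6] in the following ways.

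1. The contraction factor is explicit and holds from the first pass, for all initial points at once.
2. Observations with noisy knots affect it only through a scalar $\kappa$ and the number $L$ of knots per loss. The sample size, the dimension and the conditioning of the design do not otherwise enter.
3. For unconstrained piecewise linear losses, the costs of the sample size and of the accuracy add instead of multiplying.
4. Lower bounds show that a polynomial dependence on $\kappa$ and on the inverse failure probability is necessary, as is some restriction on the order of the data.

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## 2 The diffuse-knot model

Some assumption on the data is unavoidable, since two observations can already make the rate arbitrarily slow [7, Theorem 4]. We assume only that the knots are spread out. Write

$$\mathbf e_i=\mathbf x_i/\|\mathbf x_i\|,\qquad z_{li}=-v_{li}/(u_{li}\|\mathbf x_i\|).$$

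The $(l,i)$-th ReLU bends on the hyperplane $\mathbf e_i^\top\boldsymbol\beta=z_{li}$, and we call $z_{li}$ its *knot*. Let $\widehat{\boldsymbol\beta}$ minimize (1), and put $\widehat\gamma_{hi}=\mathrm{ReHU}'_{\tau_{hi}}(s_{hi}\mathbf x_i^\top\widehat{\boldsymbol\beta}+t_{hi})\in[0,\tau_{hi}]$.

**Definition 1** (Diffuse knots). *A random instance of (1) is $\kappa$-diffuse if $\Omega$ and $\mathbf e_1,\dots,\mathbf e_n$ are nonrandom, the remaining parameters of different observations are independent, and there are constants $w,\sigma>0$ with $nLw/\sigma\le\kappa$ such that:*

- *(D1) every knot $z_{li}$ has a density bounded by $1/\sigma$;*
- *(D2) almost surely, two knots of the same observation either coincide or differ by at least $\sigma/n$;*
- *(D3) almost surely, $\sum_{i,h}s_{hi}^2\|\mathbf x_i\|^2\le\kappa$ and, if $L\ge1$, $\|\mathbf x_i\|\big(\sum_l|u_{li}|+\sum_h|s_{hi}|\widehat\gamma_{hi}\big)\le w$ for all $i$.*

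The directions $\mathbf e_i$ are arbitrary. They may be repeated or nearly collinear, and random designs are covered by conditioning. The observations need not be identically distributed. When the losses are averaged, $w$ is of order $1/n$, so $\kappa$ does not grow with $n$. Table 2 gives examples, which are verified in Appendix A.

Table 2: Values of $\kappa$ when $\|\mathbf x_i\|\le R$ and each loss has weight $1/(n\lambda)$.

| PROBLEM | RANDOMNESS USED | $\kappa$ |
|---|---|---|
| Quantile regression | responses have densities $\le p$, given the design | $2pR^2/\lambda$ |
| Support vector regression | responses have densities $\le p$, given the design | $4pR^2/\lambda$ |
| SVM | feature norms have densities $\le p$, given directions and labels | $pR^3/\lambda$ |
| Huber regression, smoothed SVM | none | $2R^2/\lambda$ |

Every deterministic instance also satisfies Definition 1, once all its ReLUs are moved into $\Omega$ so that $L=0$.

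## 3 Convergence analysis

This section rescales the dual problem, records what one update achieves, and states the main results. Proofs are in Appendix C.

### 3.1 Primal and dual formulations

Call each ReLU, ReHU or constraint in (1) a *unit*, and index the units by $j$. Unit $j$ has the form $f_j(\mathbf e_j^\top\boldsymbol\beta)$ with $\|\mathbf e_j\|=1$, where $\mathbf e_j=\mathbf e_i$ if it belongs to observation $i$. The conjugate $\psi_j=f_j^*$ is finite exactly on an interval $I_j$.

- For a ReLU, $f_j(t)=(c_j(t-z_j))_+$ and $\psi_j(a)=z_ja$, and $I_j$ has endpoints $0$ and $c_j$. Within an observation, $c_j=u_{li}\|\mathbf x_i\|$ and $z_j=z_{li}$.
- For a constraint $t\ge z_j$, we have $\psi_j(a)=z_ja$ and $I_j=(-\infty,0]$.
- For a ReHU, put $c_j=s_{hi}\|\mathbf x_i\|$. Then $\psi_j(a)=a^2/(2c_j^2)-t_{hi}a/c_j$, and $I_j$ has endpoints $0$ and $c_j\tau_{hi}$.

Up to a rescaling of each variable, the dual problem of [6, Theorem 2] is

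$$\min_{\boldsymbol\alpha\in\prod_jI_j}D(\boldsymbol\alpha)=\frac12\|\boldsymbol\beta(\boldsymbol\alpha)\|^2+\sum_j\psi_j(\alpha_j),\qquad\boldsymbol\beta(\boldsymbol\alpha)=-\sum_j\alpha_j\mathbf e_j .$$

By quadratic programming duality, a minimizer $\widehat{\boldsymbol\alpha}$ exists and $\min D=-\min P$. Moreover, $\widehat{\boldsymbol\beta}=\boldsymbol\beta(\widehat{\boldsymbol\alpha})$ and $\mathbf e_j^\top\widehat{\boldsymbol\beta}\in\partial\psi_j(\widehat\alpha_j)$. Expanding the square gives

$$\Delta(\boldsymbol\alpha):=D(\boldsymbol\alpha)-D(\widehat{\boldsymbol\alpha})=\frac12\|\boldsymbol\beta(\boldsymbol\alpha)-\widehat{\boldsymbol\beta}\|^2+\sum_jB_j,\tag{2}$$

where $B_j=\psi_j(\alpha_j)-\psi_j(\widehat\alpha_j)-\mathbf e_j^\top\widehat{\boldsymbol\beta}\,(\alpha_j-\widehat\alpha_j)\ge0$.

Let $\mathcal F$ be the set of fixed units, and define $\mathbf F\boldsymbol\alpha_{\mathcal F}=\sum_{j\in\mathcal F}\alpha_j(\mathbf e_j,z_j)\in\mathbb R^{d+1}$. Hoffman's theorem [8] gives a finite constant $\chi$, depending on $\Omega$ alone, with the following property. For all feasible $\boldsymbol\alpha_{\mathcal F}$ and $\widehat{\boldsymbol\alpha}_{\mathcal F}$ there is a feasible $\boldsymbol\alpha^\circ_{\mathcal F}$ such that

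$$\mathbf F\boldsymbol\alpha^\circ_{\mathcal F}=\mathbf F\widehat{\boldsymbol\alpha}_{\mathcal F},\qquad\|\boldsymbol\alpha_{\mathcal F}-\boldsymbol\alpha_{\mathcal F}^\circ\|_1\le\chi\|\mathbf F(\boldsymbol\alpha_{\mathcal F}-\widehat{\boldsymbol\alpha}_{\mathcal F})\|.\tag{3}$$

We set $\chi=0$ when $K=0$.

### 3.2 Update rules

A pass of ReHLine [6, Algorithm 1] minimizes $D$ exactly over each coordinate in turn. Rescaling does not affect this operation. We allow any order of the units that is fixed independently of the random parameters.

Suppose a pass takes $\boldsymbol\alpha$ to $\boldsymbol\alpha'$. Let $h_j=\alpha_j'-\alpha_j$, and let $\boldsymbol\beta_j$ be the primal iterate just after unit $j$ is updated. Exact minimization means that

$$\mathbf e_j^\top\boldsymbol\beta_j\in\partial\psi_j(\alpha_j').\tag{4}$$

This update decreases $D$ by $\pi_j=\frac12h_j^2+\psi_j(\alpha_j)-\psi_j(\alpha_j')+h_j\mathbf e_j^\top\boldsymbol\beta_j$. By (4),

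$$\pi_j=\tfrac12h_j^2+|h_j|\,|\mathbf e_j^\top\boldsymbol\beta_j-z_j|\quad\text{(ReLU or constraint)},\qquad\pi_j\ge\frac{h_j^2}{2c_j^2}\quad\text{(ReHU)}.\tag{5}$$

The analyses in [7, 18] keep only the term $\frac12h_j^2$. For averaged ReLU losses these terms sum to $\mathcal O(1/n)$ over a pass. Our rate relies on the second term as well.

### 3.3 Global convergence rate

**Theorem 1.** *Let (1) be $\kappa$-diffuse, let $\delta\in(0,1)$, and put $\bar\kappa=\kappa+\log_2(4/\delta)$. With probability at least $1-\delta$, for every feasible initial point and every $q\ge0$, the iterates of ReHLine satisfy*

$$\Delta_{q+1}\le\Big(1-\frac1T\Big)\Delta_q,\qquad T=C(1+L+K)\,\Theta^4\,\bar\kappa^3\Big(\bar\kappa+\frac1\delta\Big),$$

*where $\Theta=1+\chi(1+\|\widehat{\boldsymbol\beta}\|+\sqrt{\Delta_0})$. In particular, if $K=0$, then $T$ depends only on $\kappa$, $\delta$ and $L$.*

By (2), the primal iterates obey $\|\boldsymbol\beta^{(q)}-\widehat{\boldsymbol\beta}\|^2\le2\mathrm e^{-q/T}\Delta_0$. Applied to a deterministic instance with $L=0$, the theorem recovers [6, Theorem 3] with $q_0=0$.

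The proof uses the form of ReHU only through the strong convexity of $\psi_j$. Each ReHU may therefore be replaced by any convex function of $\mathbf e_i^\top\boldsymbol\beta$ with a $c_j^2$-Lipschitz derivative, such as the logistic loss, with (D3) read accordingly.

For piecewise linear losses, most units soon stop moving. Appendix B describes a rule that detects them without knowing $\kappa$.

**Theorem 2.** *In the setting of Theorem 1, let $H=K=0$. ReHLine with the screening rule of Appendix B has the same iterates as ReHLine. With probability at least $1-\delta$, for every initial point and every $q$, its first $q$ passes cost*

$$\mathcal O\big(dL(nT\log\bar\kappa+\bar\kappa^{3/2}q)\big)$$

*operations. Hence, for fixed $\kappa$, $\delta$ and $L$, it reaches $\Delta_q\le\varepsilon\Delta_0$ in $\mathcal O(d(n+\log\varepsilon^{-1}))$ operations.*

## 4 Related work

The closest results fall into four groups.

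**Cyclic CD.** The rate in [6], like that in [9], comes from the error bound theory of Luo and Tseng [11]. Wang and Lin [18] made it global. Gladin and Ibodova [7] improved the factor by combining boundary margins with the triangular part of the Hessian. Sun and Ye [17] showed that the cyclic order can cost a factor of order $n^2$ relative to random sampling. For smooth strongly convex sums, a cyclic incremental method with a per-pass rate independent of $n$ is known [12].

**ERM solvers.** Shalev-Shwartz and Zhang [15] observed that the Luo–Tseng rate degenerates when two data points approach each other, and they analyzed random coordinate selection instead. They proved linear rates for smooth losses and margin-dependent rates for the hinge loss. The idea of extracting dual growth from the margins in (2) appears in their work and in [7]. Interior point methods reach high accuracy in nearly linear time on tall data without any noise [10], at the price of logarithmic factors and a polynomial in $d$.

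**Smoothed analysis.** Definition 1 is in the spirit of Spielman and Teng [16]. Assuming only bounded densities, and exposing one random coefficient at a time, follows Beier and Vöcking [3]. Quadratic growth under generic linear perturbations is known qualitatively [4]. Smoothed complexity bounds for other iterative methods appear in [1, 5]. A growth condition alone cannot give Theorem 1, as Theorem 3(b) shows. The additional ingredient is Lemma 1.

**Screening.** Portnoy and Koenker [14] accelerated quantile regression by setting aside observations far from a preliminary fit. The rule in Appendix B is a duality gap rule of the kind introduced in [13, 19]. What Theorem 2 adds is the bound on the total work.

## 5 Lower bounds and comparisons

The next theorem shows what cannot be removed from Theorem 1. All its instances have $L=1$ and $H=K=0$.

**Theorem 3.**

*(a) For every even $n\ge4$ and $\delta\in(0,1/4]$, there is a $\kappa$-diffuse instance with $\kappa=8n$ for which, with probability greater than $\delta$, some initial point satisfies $\Delta_0>0$ and*
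$$\Delta_1\ge(1-C\delta\kappa^{-5/2})\Delta_0 .$$

*(b) Let $P(\beta)=\frac1n\sum_i(\beta-z_i)_++\frac12\beta^2$ on $\mathbb R$, with $z_i$ independent and uniform on $[-\frac12,0]$. This instance is $2$-diffuse. Suppose the units are visited in decreasing order of $z_i$, starting from $\boldsymbol\alpha=\mathbf 0$. Then, with probability tending to one,*
$$\Delta_1\ge(1-C\log n/n)\Delta_0 .$$

By part (a), the best possible $T$ lies between the orders $\kappa^{5/2}/\delta$ and $\bar\kappa^4+\bar\kappa^3/\delta$.

In part (b), sorting changes no Hoffman, growth or error bound constant. Every per-pass factor that is invariant under reordering, including that of [18], is therefore $1-\mathcal O(\log n/n)$ on this instance. For the unsorted data, Theorem 1 gives a constant factor.

The factor of [7, Theorem 1] does depend on the order. It equals $A/(1+A)$, where

$$A=\frac{\lambda_{\max}\big(\mathbf Q_-(\mathbf Q+\vartheta\mathbf M)^{-1}\mathbf Q_-^\top\big)}{1-\vartheta},\qquad0<\vartheta<1 .$$

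Here $\mathbf Q$ is the Hessian of $D$ and $\mathbf Q_-$ is its strictly lower triangular part. When the minimizer is unique, $\mathbf M\succeq0$ may be any matrix with $\mathbf Q+\mathbf M\succ0$ such that $\Delta(\boldsymbol\alpha)\ge\frac12(\boldsymbol\alpha-\widehat{\boldsymbol\alpha})^\top\mathbf M(\boldsymbol\alpha-\widehat{\boldsymbol\alpha})$ for all feasible $\boldsymbol\alpha$.

**Proposition 1.** *For the unsorted instance of Theorem 3(b), with probability tending to one, $A\ge n/(C\log n)$ for every admissible $\mathbf M$ and $\vartheta$.*

On this instance, Theorem 1 thus improves both earlier bounds on the number of passes by a factor of order at least $n/\log n$.

## 6 Conclusion

When the knots have bounded densities, cyclic dual coordinate descent contracts by a fixed factor in each pass, however large the sample. This justifies a total cost of $\mathcal O(n\log\varepsilon^{-1})$ for ReHLine on nonsmooth losses. For unconstrained piecewise linear losses, screening lowers it to $\mathcal O(n+\log\varepsilon^{-1})$.

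**Limitation.** The optimal exponent of $\kappa$ is not determined. The parameter $\kappa$ grows if the ridge parameter shrinks with $n$, and it can depend on $d$ through $p$ and $R$. Fixed terms still contribute a Hoffman constant. Finally, the SVM row of Table 2 does not cover a constant intercept feature, because the direction of $\mathbf x_i$ then determines its norm.

## A Example models

In each model, $\|\mathbf x_i\|\le R$, every loss has weight $1/(n\lambda)$, and the observations are conditionally independent.

**Quantile regression.** The check loss consists of two ReLUs with the common knot $y_i/\|\mathbf x_i\|$, whose density is at most $pR$. Take $L=2$, $w=R/(n\lambda)$ and $\sigma=1/(pR)$.

**Support vector regression.** With insensitivity $\epsilon_0>0$, the knots are $(y_i\pm\epsilon_0)/\|\mathbf x_i\|$. Take $L=2$, $w=2R/(n\lambda)$ and $\sigma=1/(pR)$. Condition (D2) holds once $n\ge1/(2p\epsilon_0)$.

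**SVM.** For labels $y_i=\pm1$, the knot is $y_i/\|\mathbf x_i\|$, whose density is at most $pR^2$. Take $L=1$, $w=R/(n\lambda)$ and $\sigma=1/(pR^2)$.

**Huber regression and smoothed SVM.** Here $L=0$, $H\le2$ and $s_{hi}^2=1/(n\lambda)$.

**Elastic net and sign constraints.** The fixed units have coordinate directions and zero knots, so $\chi\le\sqrt d$. From the initial point $\mathbf 0$ we have $\frac12\|\widehat{\boldsymbol\beta}\|^2\le\Delta_0=\min P\le P(\mathbf 0)$. Hence $\Theta\le C\sqrt{d(1+P(\mathbf 0))}$.

## B Screening rule

Let $H=K=0$. At the start of pass $q+1$, with iterates $\boldsymbol\alpha$ and $\boldsymbol\beta=\boldsymbol\beta(\boldsymbol\alpha)$, compute the duality gap

$$G_q=P(\boldsymbol\beta)+D(\boldsymbol\alpha)=\sum_j\big(f_j(\mathbf e_j^\top\boldsymbol\beta)+\psi_j(\alpha_j)-\alpha_j\mathbf e_j^\top\boldsymbol\beta\big)\ge\Delta_q.\tag{B.1}$$

During that pass, discard unit $j$ permanently if, just after its update,

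$$|\mathbf e_j^\top\boldsymbol\beta_j-z_j|>3\sqrt{G_q}.$$

A discarded unit keeps its value of $\alpha_j$. It is skipped in later passes and in later evaluations of the sum (B.1).

## C Technical proofs

Write $a_i$ for the sum of $\alpha_j$ over the units of observation $i$, and define $\widehat a_i$ likewise. If $L\ge1$, then $|\widehat a_i|\le w$ by (D3). For a set $S$ of observations, let $\Phi_S$ be the sum of all units that do not belong to them. The optimality conditions give

$$\widehat{\boldsymbol\beta}=\operatorname{prox}_{\Phi_S}\Big(-\sum_{i\in S}\widehat a_i\mathbf e_i\Big),\tag{C.1}$$

where $\operatorname{prox}_\Phi(\mathbf y)$ minimizes $\Phi(\cdot)+\frac12\|\cdot-\mathbf y\|^2$. The map $\operatorname{prox}_{\Phi_S}$ is nonexpansive and is independent of the observations in $S$.

**Lemma 1** (Short paths meet few knots). *With probability at least $1-\delta/2$, the following holds for every $k\ge1$. Let $j_1,\dots,j_k$ be ReLU units of distinct observations, listed in update order. Suppose that $\mathbf b_1,\dots,\mathbf b_k\in\mathbb R^d$ satisfy*

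$$\max_m|\mathbf e_{j_m}^\top\mathbf b_m-z_{j_m}|\le\theta,\qquad\|\mathbf b_1-\widehat{\boldsymbol\beta}\|+\sum_{m<k}\|\mathbf b_{m+1}-\mathbf b_m\|\le V.$$

*Then*
$$kw\le200\,\bar\kappa\,\big(\theta+w+V/\sqrt k\big).\tag{C.2}$$

*Proof.* The claim is trivial for $k<\log_2(4/\delta)$. Fix any other $k$, fix the units, and let $S$ be their set of observations. A violation of (C.2) implies

$$\theta+w+V/\sqrt k<r:=\frac{k\sigma}{200\,nL}.$$

We show that the vector of knots then lies in a small set that is independent of it.

We first replace $\widehat{\boldsymbol\beta}$ by one of $2^k$ points, using Maurey's random rounding. If $\omega_i\in\{\pm1\}$ are independent with means $\widehat a_i/w$, then $\mathbb E\|\sum_{i\in S}(w\omega_i-\widehat a_i)\mathbf e_i\|^2\le kw^2$. By (C.1), one of the points

$$\boldsymbol\beta_\omega=\operatorname{prox}_{\Phi_S}\Big(-w\sum_{i\in S}\omega_i\mathbf e_i\Big),\qquad\omega\in\{\pm1\}^S,$$

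is within $w\sqrt k$ of $\widehat{\boldsymbol\beta}$. Define the nonrandom symmetric convex sets

$$\mathcal T=\Big\{(\mathbf e_{j_m}^\top\mathbf y_m)_{m\le k}:\ \|\mathbf y_1\|+\sum_{m<k}\|\mathbf y_{m+1}-\mathbf y_m\|\le1\Big\},\qquad\mathcal K=\sqrt k\,\mathcal T+[-1,1]^k.$$

Since $V+w\sqrt k<r\sqrt k$ and $\theta<r$, a violation forces

$$(z_{j_m})_{m\le k}\in(\mathbf e_{j_m}^\top\boldsymbol\beta_\omega)_{m\le k}+r\mathcal K\quad\text{for some }\omega.\tag{C.3}$$

Next we bound the volume of $\mathcal K$. Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^k$. Summation by parts and Doob's $L^2$ inequality give

$$\mathbb E\sup_{\mathbf t\in\mathcal T}\mathbf g^\top\mathbf t=\mathbb E\max_{l\le k}\Big\|\sum_{m\ge l}g_m\mathbf e_{j_m}\Big\|\le2\sqrt k .$$

Hence $\mathbb E\sup_{\mathbf t\in\mathcal K}\mathbf g^\top\mathbf t\le3k$. For the Euclidean unit ball $\mathcal B$, Urysohn's inequality [2] states that

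$$\Big(\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal B}\Big)^{1/k}\le\frac{\mathbb E\sup_{\mathbf t\in\mathcal K}\mathbf g^\top\mathbf t}{\mathbb E\|\mathbf g\|}.$$

Using $(\operatorname{vol}\mathcal B)^{1/k}\le\sqrt{2\pi\mathrm e/k}$ and $\mathbb E\|\mathbf g\|\ge\sqrt{2k/\pi}$, we obtain $(\operatorname{vol}\mathcal K)^{1/k}\le3\pi\sqrt{\mathrm e}<16$.

Now condition on the observations outside $S$. The points $\boldsymbol\beta_\omega$ become fixed, and the $k$ knots have joint density at most $\sigma^{-k}$. So (C.3) has probability at most $(32r/\sigma)^k$. There are at most $(\mathrm enL/k)^k$ choices of units, and each choice determines their order. The probability of a violation of size $k$ is therefore at most $(32\mathrm e/200)^k\le2^{-k}$. Summing over $k\ge\log_2(4/\delta)$ gives at most $\delta/2$. $\square$

Let $N(\theta)$ count the observations $i$ that have a knot within $\theta$ of $\mathbf e_i^\top\widehat{\boldsymbol\beta}$. Taking every $\mathbf b_m=\widehat{\boldsymbol\beta}$ in Lemma 1 gives

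$$wN(\theta)\le200\,\bar\kappa(\theta+w)\quad\text{for all }\theta\ge0.\tag{C.4}$$

**Lemma 2** (Error bound in $\ell_1$). *With probability at least $1-\delta$, the conclusion of Lemma 1 holds together with the following. For every feasible $\boldsymbol\alpha$ and all $\rho,\Delta_0>0$ with $\Delta(\boldsymbol\alpha)\le\rho^2\le\Delta_0$, there is a dual minimizer $\boldsymbol\alpha^*$ such that*

$$\|\boldsymbol\alpha-\boldsymbol\alpha^*\|_1\le C\Theta\big(\sqrt{\bar\kappa}\,\rho+\bar\kappa\min\{w,\rho/\sqrt\delta\}\big).$$

*Proof.* *Step 1: the event.* If $L=0$, skip this step and Step 3. For each observation define

$$g_i(a)=\max_{\boldsymbol\beta}\Big\{-a\,\mathbf e_i^\top\boldsymbol\beta-\tfrac12\|\boldsymbol\beta\|^2-\Phi_{\{i\}}(\boldsymbol\beta)\Big\},\qquad\phi_i(a)=\mathbf e_i^\top\operatorname{prox}_{\Phi_{\{i\}}}(-a\mathbf e_i).$$

The function $g_i$ is convex with $g_i'=-\phi_i$, so $\phi_i$ is nonincreasing. By (C.1), $\phi_i(\widehat a_i)=\mathbf e_i^\top\widehat{\boldsymbol\beta}$. Let $\nu_i$ be the image under $\phi_i$ of Lebesgue measure on $[-2w,2w]$, and set

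$$M_i=\max_l\ \sup_{r>0}\ \frac{\nu_i([z_{li}-r,z_{li}+r])}{r}.$$

For a finite measure $\nu$ on $\mathbb R$, the Hardy–Littlewood maximal inequality says that the set $\{z:\sup_r\nu([z-r,z+r])/(2r)>t\}$ has length at most $3\nu(\mathbb R)/t$. The measure $\nu_i$ has mass $4w$ and is independent of observation $i$. Thus (D1) gives $\sum_i\mathbb P(M_i>t)\le24\kappa/t$. Integrating this tail bound yields $\mathbb E\sum_i(\sqrt{M_i}-\delta^{-1/2})_+\le24\kappa\sqrt\delta$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_i\big(\sqrt{M_i}-\delta^{-1/2}\big)_+\le48\kappa/\sqrt\delta.\tag{C.5}$$

We work on the intersection of this event with that of Lemma 1. The rest of the proof is deterministic.

*Step 2: a bound at every scale.* Let $U_0$ be the sum of $|\alpha_j-\widehat\alpha_j|$ over the ReHU units. These units have $B_j\ge(\alpha_j-\widehat\alpha_j)^2/(2c_j^2)$. Hence (2), (D3) and the Cauchy–Schwarz inequality give $U_0\le\sqrt{2\kappa}\,\rho$.

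Group the ReLU units of each observation into *clusters* with equal knots. For a cluster $c$ of observation $i$ with knot $z_c$, put

$$m_c=\Big|\sum_{j\in c}(\alpha_j-\widehat\alpha_j)\Big|,\qquad r_c=|z_c-\mathbf e_i^\top\widehat{\boldsymbol\beta}|.$$

Then $\sum_{j\in c}B_j=r_cm_c$, so $\sum_cr_cm_c\le\rho^2$. The values $m_c$ of one observation sum to at most $w$. Split the clusters according to whether $r_c>\theta:=\rho/\sqrt{\bar\kappa}$. By (C.4),

$$\sum_cm_c\le\rho^2/\theta+wN(\theta)\le C(\sqrt{\bar\kappa}\,\rho+\bar\kappa w).\tag{C.6}$$

*Step 3: small scales.* Suppose that $\rho<w$. We show that

$$\sum_cm_c\le C\bar\kappa\rho/\sqrt\delta.\tag{C.7}$$

Call a cluster *close* if $r_c<w/(2\bar\kappa)$. The other clusters contribute at most $2\bar\kappa\rho^2/w\le2\bar\kappa\rho$. Since $w/\bar\kappa\le\sigma/n$, condition (D2) allows at most one close cluster per observation. By (C.4), there are at most $N(w)\le400\bar\kappa$ close clusters.

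Let $c$ be a close cluster of observation $i$, and put $\ell_i=\min\{m_c,|a_i-\widehat a_i|\}\le w$. We claim that $\ell_i\le2\rho\sqrt{M_i}$, and we may assume $\ell_i>0$.

Apply the Fenchel–Young inequality to $\frac12\|\cdot\|^2$ and to each unit outside observation $i$. This shows that $D(\boldsymbol\alpha)-\sum_{j\in i}\psi_j(\alpha_j)\ge g_i(a_i)$, with equality at $\widehat{\boldsymbol\alpha}$. Therefore

$$\rho^2\ge\int_{\widehat a_i}^{a_i}\big(\phi_i(\widehat a_i)-\phi_i(a)\big)\,da+\sum_{j\in i}B_j\ge\frac{\ell_i}2\,|\phi_i(a')-\phi_i(\widehat a_i)|+r_c\ell_i,$$

where $a'$ lies at distance $\ell_i/2$ from $\widehat a_i$ in the direction of $a_i$. By monotonicity, $\phi_i$ maps the whole interval between $\widehat a_i$ and $a'$ to within $2\rho^2/\ell_i$ of $z_c$. This interval has length $\ell_i/2$ and lies in $[-2w,2w]$. Hence $\ell_i/2\le M_i\cdot2\rho^2/\ell_i$, which proves the claim.

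By (C.5), the sum of $\ell_i$ over the close clusters is at most $2\rho(400\bar\kappa+48\kappa)/\sqrt\delta$. By the triangle inequality, $m_c-\ell_i$ is at most the contribution of the other clusters and the ReHU units of observation $i$. These contributions total at most $2\bar\kappa\rho+U_0$. This proves (C.7).

*Step 4: the minimizer.* Let $U=U_0+\sum_cm_c$. By (C.6) and (C.7),

$$U\le C\big(\sqrt{\bar\kappa}\,\rho+\bar\kappa\min\{w,\rho/\sqrt\delta\}\big).$$

We define $\boldsymbol\alpha^*$ on each type of unit.

- On the ReHU units it equals $\widehat{\boldsymbol\alpha}$.
- On a cluster, start from $\boldsymbol\alpha$ and move the coordinates in a common direction, within their intervals, until their sum equals that of $\widehat{\boldsymbol\alpha}$. This costs $m_c$ in the $\ell_1$ norm.
- On $\mathcal F$ it equals $\boldsymbol\alpha^\circ_{\mathcal F}$ from (3).

Then $D(\boldsymbol\alpha^*)=D(\widehat{\boldsymbol\alpha})$, so $\boldsymbol\alpha^*$ is a minimizer.

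Write $\mathbf F(\boldsymbol\alpha_{\mathcal F}-\widehat{\boldsymbol\alpha}_{\mathcal F})=(\mathbf y,y_0)$. By (2), $\|\mathbf y\|\le\sqrt2\rho+U$. Moreover, $y_0=\sum_{j\in\mathcal F}B_j+\widehat{\boldsymbol\beta}^\top\mathbf y$, so $|y_0|\le\rho\sqrt{\Delta_0}+\|\widehat{\boldsymbol\beta}\|\|\mathbf y\|$. Hence $\|\boldsymbol\alpha-\boldsymbol\alpha^*\|_1\le\Theta(\sqrt2\rho+U)$, as required. $\square$

**Proof of Theorem 1**

*Proof.* Work on the event of Lemma 2, and consider one pass from $\boldsymbol\alpha$ to $\boldsymbol\alpha'$. Put

$$\rho^2=\Delta(\boldsymbol\alpha)\le\Delta_0,\qquad\Pi=\sum_j\pi_j=\Delta(\boldsymbol\alpha)-\Delta(\boldsymbol\alpha'),\qquad W=\sum_j|h_j|.$$

Thus $W$ is the length of the path traced by the primal iterates. We must show that $\rho^2\le T\Pi$. We may assume that $\rho>0$ and $\Pi\le\rho^2/2$.

*The path is long.* By (4), the vector with entries $\mathbf e_j^\top(\boldsymbol\beta_j-\boldsymbol\beta(\boldsymbol\alpha'))$ is a subgradient of $D$ at $\boldsymbol\alpha'$. Each entry is at most $W$ in absolute value. So for every minimizer $\boldsymbol\alpha^*$,

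$$\Delta(\boldsymbol\alpha')\le W\|\boldsymbol\alpha'-\boldsymbol\alpha^*\|_1.\tag{C.8}$$

Since $\rho^2/2\le\Delta(\boldsymbol\alpha')\le\rho^2$, Lemma 2 gives

$$\rho\le C\Theta W\big(\sqrt{\bar\kappa}+\bar\kappa\min\{w/\rho,\delta^{-1/2}\}\big).\tag{C.9}$$

In particular, $W>0$, $\Pi>0$ and $\rho^2\le C\Theta^2\bar\kappa^2W^2/\delta$. The proof is therefore complete whenever

$$W^2\le C(1+L+K)\,\bar\kappa\,\Pi.\tag{C.10}$$

*Most of the path is made near knots.* By (5) and the Cauchy–Schwarz inequality, the fixed units and the ReHU units contribute at most $\sqrt{2K\Pi}+\sqrt{2\kappa\Pi}$ to $W$. If this quantity is at least $W/4$, then (C.10) holds. Assume it is smaller.

Set $\theta=4\Pi/W$. Call a ReLU unit of an observation a *hit* if $|\mathbf e_j^\top\boldsymbol\beta_j-z_j|\le\theta$. By (5), the remaining ReLU units of the observations contribute at most $\Pi/\theta=W/4$. So the hits contribute at least $W/2$. If they belong to exactly $k$ observations, then (D3) and (5) give

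$$W\le2kw,\qquad W^2\le8Lk\,\Pi.\tag{C.11}$$

*There are few hits.* Choose one hit from each of these observations, and apply Lemma 1 with $\mathbf b_m=\boldsymbol\beta_{j_m}$. By (2), every iterate of the pass is within $\sqrt2\rho$ of $\widehat{\boldsymbol\beta}$. Hence (C.2) holds with $V=\sqrt2\rho+W$. There are three cases.

- *CASE 1: $k\le600\bar\kappa$.* The second inequality in (C.11) gives (C.10).

- *CASE 2: $kw\le600\bar\kappa\theta$.* The first inequality in (C.11) gives $W^2\le4800\bar\kappa\Pi$, which implies (C.10).

- *CASE 3: neither holds.* Then (C.2) forces $k^{3/2}w\le600\bar\kappa V$. Since $W\le2kw$, we get $\sqrt k\le1200\bar\kappa V/W$. By (C.11),
$$W^4\le CL\bar\kappa^2V^2\Pi.\tag{C.12}$$
Since $k>600\bar\kappa$, we also get $w\sqrt{\bar\kappa}\le w\sqrt k\le V$.

  If $\rho\le W$, then $V\le3W$. If $\rho>W$, then $V\le3\rho$, so $w/\rho\le3/\sqrt{\bar\kappa}$, and (C.9) gives $\rho\le C\Theta\sqrt{\bar\kappa}\,W$. Either way, $V\le C\Theta\sqrt{\bar\kappa}\,W$. Raising this to the fourth power and using (C.12), we obtain
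$$\rho^2\le V^2\le CL\Theta^4\bar\kappa^4\,\Pi .$$

In every case $\rho^2\le T\Pi$. $\square$

**Proof of Theorem 2**

*Proof.* From the start of pass $q+1$ onward, every primal iterate of ReHLine is within $\sqrt{2G_q}$ of $\widehat{\boldsymbol\beta}$. Any two such iterates are therefore within $3\sqrt{G_q}$ of each other.

If unit $j$ is discarded in this pass, then $\mathbf e_j^\top\boldsymbol\beta-z_j$ keeps its sign at all later iterates. The set $\partial\psi_j(\alpha_j)-z_j$ is a cone, so the inclusion (4) persists. Later updates of this unit do nothing, and its term in (B.1) stays zero. Screening therefore changes neither the iterates nor the gaps.

Now work on the event of Lemma 2. A unit that survives pass $q+1$ has its knot within $5\sqrt{G_q}$ of $\mathbf e_j^\top\widehat{\boldsymbol\beta}$. Hence at most $LN(5\sqrt{G_q})$ units survive.

To bound $G_q$, put $r=\sqrt{2\Delta_q}$, so that $\boldsymbol\beta=\boldsymbol\beta^{(q)}$ is within $r$ of $\widehat{\boldsymbol\beta}$. We have

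$$P(\boldsymbol\beta)-P(\widehat{\boldsymbol\beta})=\tfrac12\|\boldsymbol\beta-\widehat{\boldsymbol\beta}\|^2+\sum_j\big(f_j(\mathbf e_j^\top\boldsymbol\beta)-f_j(\mathbf e_j^\top\widehat{\boldsymbol\beta})-\widehat\alpha_j\mathbf e_j^\top(\boldsymbol\beta-\widehat{\boldsymbol\beta})\big).$$

The $j$-th summand is at most $|c_j|r$, and it vanishes unless $z_j$ is within $r$ of $\mathbf e_j^\top\widehat{\boldsymbol\beta}$. By (C.4),

$$G_q=\Delta_q+P(\boldsymbol\beta)-P(\widehat{\boldsymbol\beta})\le r^2+wrN(r)\le C\bar\kappa(r+w)^2 .$$

A second use of (C.4) shows that at most $CL\bar\kappa^{3/2}(1+\sqrt{\Delta_q}/w)$ units survive pass $q+1$.

The dual feasible set has $\ell_1$ diameter at most $nw$. Inequality (C.8) holds for every pass, so $\Delta_1\le(nw)^2$. By Theorem 1, for $q\ge1$, pass $q+2$ visits at most

$$\min\big\{nL,\ CL\bar\kappa^{3/2}\big(1+n\,\mathrm e^{-(q-1)/(2T)}\big)\big\}$$

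units. Use the first bound for the first $3+\lceil3T\log\bar\kappa\rceil$ passes and the second afterwards. The geometric terms then sum to $\mathcal O(nLT)$. Each visit, including its term in (B.1), costs $\mathcal O(d)$. This gives the stated cost, and $q=\lceil T\log\varepsilon^{-1}\rceil$ gives the last claim. $\square$

**Proof of Theorem 3**

*Proof.* (a) We plant a small eigenvalue in the equicorrelated matrix of Sun and Ye [17]. Let $\mathbf p\in\mathbb R^n$ equal $n^{-1/2}$ on the first half of the coordinates and $-n^{-1/2}$ on the second. Set

$$\mu=\frac{2\delta}{\sqrt n},\qquad b=\frac12+\frac{1/2-\mu}{n},\qquad\mathbf Q=b\,\mathbf 1\mathbf 1^\top+\tfrac12\mathbf I-\big(\tfrac12-\mu\big)\mathbf p\mathbf p^\top.$$

This matrix has unit diagonal. Its eigenvalues are $\mu$ on $\mathbf p$, $bn+\frac12$ on $\mathbf 1$, and $\frac12$ on their orthogonal complement. It is therefore the Gram matrix of unit vectors $\mathbf e_1,\dots,\mathbf e_n$.

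Take the losses $8(\mathbf e_i^\top\boldsymbol\beta-z_i)_+$, where $\mathbf z=-4\mathbf Q\mathbf 1-\boldsymbol\xi$ and $\boldsymbol\xi$ is uniform on $[-\frac12,\frac12]^n$. The instance is $8n$-diffuse, with $w=8$ and $\sigma=1$. Its dual is $\frac12\boldsymbol\alpha^\top\mathbf Q\boldsymbol\alpha+\mathbf z^\top\boldsymbol\alpha$ on $[0,8]^n$, and this quadratic has the stationary point $4\cdot\mathbf 1+\mathbf Q^{-1}\boldsymbol\xi$.

The component of $\boldsymbol\xi$ orthogonal to $\mathbf 1$ and $\mathbf p$ is obtained by subtracting the mean on each half. Its entries are at most $1$ in absolute value, so

$$\|\mathbf Q^{-1}\boldsymbol\xi\|_\infty\le2+\frac12+\frac{|\mathbf p^\top\boldsymbol\xi|}{2\delta}.$$

The stationary point is thus interior, and equal to $\widehat{\boldsymbol\alpha}$, whenever $|\mathbf p^\top\boldsymbol\xi|\le2\delta$. The variable $\mathbf p^\top\boldsymbol\xi$ has a symmetric log-concave density and variance $1/12$. So this event has probability at least $2\delta\,\mathbb P(|\mathbf p^\top\boldsymbol\xi|\le1)\ge11\delta/6>\delta$.

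On this event, let $\mathbf h$ be a small positive multiple of $\mathbf Q_-\mathbf p$, and put

$$\boldsymbol\alpha'=\widehat{\boldsymbol\alpha}+\mathbf Q^{-1}\mathbf Q_-^\top\mathbf h,\qquad\boldsymbol\alpha=\boldsymbol\alpha'-\mathbf h.$$

Once coordinates $1,\dots,j$ have moved from $\boldsymbol\alpha$ to $\boldsymbol\alpha'$, the $j$-th partial derivative equals $(\mathbf Q_-^\top\mathbf h)_j-\sum_{l>j}Q_{jl}h_l=0$. All these points are interior for small $\mathbf h$. Hence one pass maps $\boldsymbol\alpha$ to $\boldsymbol\alpha'$, with $\Pi=\frac12\|\mathbf h\|^2$. Since $\mathbf Q^{-1}\succeq\mathbf p\mathbf p^\top/\mu$,

$$\Delta_0\ge\Delta_1=\tfrac12\mathbf h^\top\mathbf Q_-\mathbf Q^{-1}\mathbf Q_-^\top\mathbf h\ge\frac{\|\mathbf Q_-\mathbf p\|^2}{\mu}\,\Pi.$$

For $i\le n/2$ we have $(\mathbf Q_-\mathbf p)_i=(i-1)/(2\sqrt n)$, so $\|\mathbf Q_-\mathbf p\|^2\ge n^2/C$. It follows that $\Pi\le C\delta n^{-5/2}\Delta_0$.

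(b) Definition 1 holds with $w=1/n$ and $\sigma=1/2$. Relabel the knots so that $0=z_0\ge z_1\ge\dots\ge z_n$, and let $r_i=\beta_i-z_i$ with $r_0=0$. By induction, the first pass has $h_i=\min\{1/n,\beta_{i-1}-z_i\}\ge0$ and

$$r_i=(r_{i-1}+z_{i-1}-z_i-1/n)_+=\max_{0\le m\le i}(z_{i-m}-z_i-m/n).$$

For $m\ge1$, the variable $2(z_{i-m}-z_i)$ is distributed as the $m$-th smallest of $n$ uniform points in $[0,1]$. Chernoff's bound gives

$$\mathbb P\big(z_{i-m}-z_i>(m+t)/n\big)\le\mathrm e^{-(m+t)/4}.$$

Take $t=12\log n$ and a union bound over $(i,m)$. With probability at least $1-1/n$, every $r_i$ is at most $12\log n/n$. Since $\sum_ih_i=-\beta_n\le\frac12$, equation (5) yields $\Pi\le C\log n/n$.

It remains to bound $\Delta_0=\min P$ from below. For $\beta\le-\frac14$ we have $P(\beta)\ge\frac1{32}$. For $\beta\ge-\frac14$ we have $P(\beta)\ge\frac1n\sum_i(-\frac14-z_i)_+$, which tends to $\frac1{16}$ in probability. So $\Delta_0\ge\frac1{32}$ with probability tending to one. $\square$

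**Proof of Proposition 1**

*Proof.* Here $\mathbf Q=\mathbf 1\mathbf 1^\top$ and $\widehat\beta\in[-\frac12,0]$. The knots are almost surely distinct, so $\widehat{\boldsymbol\alpha}$ is unique. With probability tending to one, the first $\lfloor n/2\rfloor$ knots leave no gap in $[-\frac12,0]$ longer than $C\log n/n$. Some $j\le n/2$ then satisfies $|z_j-\widehat\beta|\le C\log n/n$.

Coordinate $j$ of $\widehat{\boldsymbol\alpha}$ can be moved by $1/(2n)$ in at least one direction. Applying (2) at the resulting point gives

$$M_{jj}\le1+4n|z_j-\widehat\beta|\le C\log n.$$

For every $\mathbf y\ne\mathbf 0$ we have $A\ge\|\mathbf Q_-\mathbf y\|^2/\mathbf y^\top(\mathbf Q+\vartheta\mathbf M)\mathbf y$. Taking $\mathbf y$ to be the $j$-th coordinate vector gives $A\ge(n-j)/(1+M_{jj})\ge n/(C\log n)$. $\square$
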